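# Rank Replaces Homogeneity: Optimal Combinatorial Compressors for Nonconvex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ clients hold the same vector, correlated quantization reduces the mean square error of their average from order $1/n$ to order $1/n^2$. Panferov et al. (2024) use this effect in $\mathsf{MARINA}$ under zero Hessian variance, and extend the method to the wider class of combinatorial compressors. We determine how far the $1/n^2$ rate extends in that class. Suppose that the inputs lie in the unit ball of $\mathbb R^d$, within root-mean-square distance $\eta$ of an unknown $r$-dimensional subspace, and that each client sends one message of $d/\tau$ expected bits. For $1\le\tau\le n\le d$, the minimax error is, up to universal constants,
$$\min\Big\{\frac{\tau}{n},\ \frac{r\tau^2}{n^2}+\frac{\tau\eta^2}{n}\log\frac2\eta\Big\}.$$
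No incoherence is assumed. The optimal compressor is unbiased, rounds independently, and decodes the messages jointly. Joint decoding is necessary: every compressor that averages separately decoded messages, however correlated or biased, has error $\Omega(\tau/n)$ already at rank one. For problems of bounded rank, the best communication guarantee of $\mathsf{MARINA}$ improves from order $n^{-1/2}$ to $n^{-2/3}$, and to $\widetilde{\mathcal O}(n^{-1})$ with one feedback message per step.

## 1 INTRODUCTION

Distributed training is often limited by the number of bits that clients can upload. Compression reduces this number but adds noise, and the noise slows convergence. When clients have similar data, a good compressor should exploit the similarity. We ask which kind of similarity is needed.

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where client $i$ holds $f_i$. The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. Only uploaded bits are counted.

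**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta^0=f(x^0)-\inf f$ is finite.

The method $\mathsf{MARINA}$ (Gorbunov et al., 2021) starts from $g^0=\nabla f(x^0)$ and iterates $x^{t+1}=x^t-\gamma g^t$. With probability $p$, it collects full gradients and sets $g^{t+1}=\nabla f(x^{t+1})$. Otherwise it sets
$$g^{t+1}=g^t+\nu\,\mathcal S(a_1,\dots,a_n),\qquad a_i=\frac{\nabla f_i(x^{t+1})-\nabla f_i(x^t)}{\nu},\qquad \nu=L\|x^{t+1}-x^t\|,$$
where $\mathcal S$ estimates $\bar a=\frac1n\sum_ia_i$. The correction is zero if $\nu=0$. All parties know $\nu$, so it suffices to compress vectors in the unit ball. Panferov et al. (2024, Appendix C) allow $\mathcal S$ to be any unbiased random map, which they call a *combinatorial compressor*. We attach a communication cost to this notion.

**Definition 1.** In a *one-round compressor*, all parties share a random seed $\zeta$. Client $i$ holds $a_i$ with $\|a_i\|\le1$ and sends a word $M_i(a_i,\zeta)$ from a code that is prefix-free for each $\zeta$. The server outputs a function $\mathcal S$ of the messages and $\zeta$.

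- The *cost* is $\frac1n\sum_ik_i$, where $k_i=\sup_a\mathbb E|M_i(a,\zeta)|$.
- The *mean square error* (MSE) is $\mathbb E\|\mathcal S-\bar a\|^2$.
- The compressor is *unbiased* if $\mathbb E\mathcal S=\bar a$ for all inputs.
- It is *additive* if $\mathcal S=\frac1n\sum_i\mathcal Q_i(a_i)$, where $\mathcal Q_i(a_i)$ is a function of $M_i$ and $\zeta$.

For arbitrary inputs and cost $d/\tau$, the optimal MSE has order $\tau/n$ (Suresh et al., 2017). Smaller errors are known when the inputs are close to one point. The PermK sparsifier (Szlendak et al., 2022) has error controlled by $\mathrm{Var}=\frac1n\sum_i\|a_i-\bar a\|^2$. Correlated quantization (CQ) has error $\mathcal O(1/n^2+\sqrt{\mathrm{Var}}/n)$ with $\mathcal O(d)$ bits (Suresh et al., 2022). Panferov et al. (2024) combine the two on identical inputs. They also give an importance sampling combinatorial compressor (ISCC), and propose individually biased compressors as a direction for further work. All of these compressors are additive.

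Other schemes rely on closeness to a common point, on side information, or on average pairwise correlation (Davies et al., 2021; Mayekar et al., 2021; Jhunjhunwala et al., 2021; Vardhan and Mazumdar, 2026). Their guarantees do not give a $1/n^2$ rate even when the inputs are unknown multiples of one unknown vector.

Two further lines of work are close to ours. Srinivasa et al. (2019) recover a low-rank matrix from separate sketches of its columns, assuming incoherence and real-valued measurements. In oversampled quantization, nonlinear reconstruction improves $1/n$ to $1/n^2$ when the frame is known (Goyal et al., 1998). Here the subspace is unknown and may be arbitrarily coherent, every bit is counted, and the output must be exactly unbiased. Tables 1 and 2 summarize the comparison.

**Table 1.** Order of the MSE on the unit ball with $\mathcal O(d/\tau)$ bits per client, for $1\le\tau\le n\le d$. The quantity $\mathrm{Var}_r$ is the mean squared distance to the best $r$-dimensional subspace.

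| Compressor | Inputs | MSE | Reference |
|---|---|---|---|
| Independent | arbitrary | $\tau/n$ | Suresh et al. (2017) |
| CQ, $\tau=1$ | $\mathrm{Var}\le\eta^2$ | $1/n^2+\eta/n$ | Suresh et al. (2022) |
| PermK+CQ | identical | $d\tau^2/n^2$ | Panferov et al. (2024) |
| Any additive | rank one | $\Omega(\tau/n)$ | Theorem 3 |
| Best one-round | $\mathrm{Var}_r\le\eta^2$ | $\Theta\big(\min\{\frac\tau n,\frac{r\tau^2}{n^2}+\frac{\tau\eta^2}n\log\frac2\eta\}\big)$ | Theorem 2 |

**Table 2.** Worst-case guarantees for $\mathsf{MARINA}$ when the gradient differences have rank at most $r$. Here $r\le\sqrt n$ and $n\le d$, and the unit is $dL\Delta^0/\varepsilon^2$ bits per client.

| Compressor | Complexity | Reference |
|---|---|---|
| PermK | $\mathcal O(n^{-1/2})$ | Szlendak et al. (2022) |
| ISCC | $\mathcal O(n^{-1/2})$ | Panferov et al. (2024) |
| Any additive | $\Omega(n^{-1/2})$ | Corollary 1 |
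| Best one-round | $\Theta(r^{1/3}n^{-2/3})$ | Corollary 1 |
| With feedback | $\mathcal O(r\log^2(2n)/n)$ | Corollary 2 |

## 2 CONTRIBUTIONS

$\diamond$ We construct an unbiased one-round compressor that extends the $\tau^2/n^2$ rate of PermK+CQ from identical inputs to all inputs of bounded rank, and removes its factor $d$ (Theorem 1).

$\diamond$ We prove a matching lower bound for all one-round compressors, biased or not. It is tight in the number of clients, the bit budget, the rank and the distance to the subspace, including the logarithm (Theorem 2).

$\diamond$ We show that combinatorial compressors can beat all additive ones by a factor of order $n$ in MSE (Theorem 3). Neither correlation nor individual bias can replace joint decoding.

$\diamond$ We determine the best guarantee that the standard analysis of $\mathsf{MARINA}$ gives on such problems, and show how feedback improves it (Corollaries 1 and 2).

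## 3 MAIN RESULTS

Logarithms are binary, and $c,C$ denote positive universal constants. We read $\eta^2\log(2/\eta)$ as $0$ at $\eta=0$. Proofs are in the appendices.

### 3.1 Low-Rank Regime

**Definition 2.** The *rank-$r$ variance* of $a_1,\dots,a_n$ is
$$\mathrm{Var}_r=\min_{\dim V\le r}\frac1n\sum_{i=1}^n\operatorname{dist}(a_i,V)^2,$$
where $V$ ranges over linear subspaces of $\mathbb R^d$. The *rank-$r$ Hessian variance* $L_{(r)}^2$ is the least constant such that, for all $x,y$, the vectors $\nabla f_i(x)-\nabla f_i(y)$ satisfy $\mathrm{Var}_r\le L_{(r)}^2\|x-y\|^2$.

The subspace may change with $x$ and $y$. Replacing $\mathrm{Var}_r$ by $\mathrm{Var}$ gives the Hessian variance $L_\pm^2$ of Szlendak et al. (2022). For positive weights $w_i$ summing to one, replacing it by $\sum_i\|a_i\|^2/(n^2w_i)-\|\bar a\|^2$ gives the weighted Hessian variance $L_{\pm,w}^2$ of Tyurin et al. (2022).

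**Proposition 1.** We have $L_{(1)}\le L_\pm$, and $L_{(1)}^2\le n(\max_iw_i)L_{\pm,w}^2$ for all weights $w$. If each $f_i$ is an affine function plus a linear combination of $r$ common differentiable functions, then $L_{(r)}=0$.

Thus both zero-variance regimes in Panferov et al. (2024), unweighted and weighted, have rank one. In both, the coefficients of the clients are known in advance.

### 3.2 Why Joint Decoding May Help

Let $a_i=c_iu$. Correlated rounding makes the errors cancel when the $c_i$ are equal, and unknown unequal coefficients destroy the cancellation. However, the server can learn the ratios of the $c_i$ from very short sketches. It can then pool the messages, predict each $a_i$, and use fresh parts of the messages only to correct these predictions.

This fails for a direction carried by only about $\tau$ clients. Together they send about $d$ bits, so the direction is recovered with constant relative error and contributes $\tau^2/n^2$ to the MSE. There can be $r$ such directions. The difficulty is to lose no more than this, although no client knows how predictable its own vector is.

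### 3.3 An Optimal Compressor

We use two known tools. The first is randomized rounding with Elias coding (Alistarh et al., 2017), subsampled and decoded around a guess as in Mayekar et al. (2021).

**Definition 3.** Let $0<q\le1$ and let $\ell\ge0$ be an integer. To form a *$(q,\ell)$-packet* of $a$, use the seed to select each coordinate independently with probability $q$. Round each selected coordinate without bias to an adjacent multiple of $2^{-\ell}/\sqrt d$, and send the resulting integers in Elias code.

To *decode with guess* $v\in\mathbb R^d$, output $v_j+(\tilde a_j-v_j)/q$ in each selected coordinate $j$, where $\tilde a_j$ is the rounded value. Output $v_j$ in the other coordinates.

The second tool is a truncated form of the $\ell_1$ Lewis weights (Cohen and Peng, 2015). The idea of lowering leverage by reweighting a few rows appears in Cohen et al. (2015).

**Lemma 1.** For a subspace $E\subseteq\mathbb R^n$ and $0<\rho\le1$, there is a unique $\lambda\in[\rho,1]^n$ with $\lambda_i=\max\{\rho,P_{ii}\}$ for all $i$. Here $\Lambda=\operatorname{diag}(\lambda)$, and $P$ is the orthogonal projector onto $\Lambda^{-1/2}E$. In particular, $\sum_{i:\lambda_i>\rho}\lambda_i\le\dim E$.

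We call $\lambda$ the *weights* and $H=\Lambda^{1/2}P\Lambda^{-1/2}$ the *smoother* of $(E,\rho)$.

---

**Algorithm 1: Joint decoding**

**Parameters:** $\tau\ge1$ and integers $r_0,b\ge1$. Put $s=2r_0+6$ and $\omega_j=2^j\tau$. The seed contains a standard Gaussian matrix $\Omega\in\mathbb R^{d\times s}$. All packets use independent randomness.

**Client $i$ sends, in one message:**

1. The *sketch* $\Omega^\top a_i$, with each entry rounded to the nearest multiple of $2^{-b}$.
2. For each stage $j=0,\dots,b$, a *fine* $(1/(b\omega_j),b)$-packet, and a *level-$\ell$* $(2^{-\ell}/\omega_j,\ell)$-packet for each integer $0\le\ell\le\log b$.

**The server:**

3. Stacks the sketches as the rows of $Z\in\mathbb R^{n\times s}$. It lets $E$ be the span of the left singular vectors of $Z$ with squared singular value greater than $s\tau/b$.
4. Obtains $\hat a_i$ by decoding the level-$0$ packet of stage $b$ with guess $0$.
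5. For $j=b-1,\dots,0$, takes the weights $\lambda$ and smoother $H$ of $(E,\rho)$ with $\rho=1/(8b\omega_j)$, and computes all guesses $v_i=\sum_hH_{ih}\hat a_h$. It then replaces each $\hat a_i$ by decoding one packet of stage $j$:
   - (a) if $\lambda_i=\rho$, the fine packet with guess $v_i$;
   - (b) if $\rho<\lambda_i\le\frac1{8\omega_j}$, the packet of level $\lfloor\log\frac1{8\omega_j\lambda_i}\rfloor$ with guess $v_i$;
   - (c) if $\lambda_i>\frac1{8\omega_j}$, the level-$0$ packet with guess $0$.
6. Outputs $\mathcal S=\frac1n\sum_i\hat a_i$.

---

The stages run inside the server and require no interaction.

**Theorem 1.** Algorithm 1 is unbiased, and each client sends at most $C(d/\tau+r_0b)$ bits in expectation. For all inputs in the unit ball,
$$\mathbb E\|\mathcal S-\bar a\|^2\le C\min_{0\le r\le r_0}\Big\{\frac{r\tau^2}{n^2}+\frac{\tau b}{n}\big(\mathrm{Var}_r+4^{-b}\big)\Big\}.$$

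For example, take $\tau=1$ and $b=\lceil\log 2n\rceil$. With $\mathcal O(d+r_0\log 2n)$ bits, a single compressor has error $\mathcal O(r/n^2)$ on every input of every rank $1\le r\le r_0$.

### 3.4 Matching Lower Bounds

Let $\mathcal M(k,r,\eta)$ be the infimum, over one-round compressors of cost at most $k$, of the largest MSE on inputs with $\mathrm{Var}_r\le\eta^2$.

**Theorem 2.** Let $\tau=d/k\in[1,n]$, $r\ge1$ and $\eta\in[0,1]$, and put
$$\Psi=\min\Big\{\frac\tau n,\ \frac{r\tau^2}{n^2}+\frac{\tau\eta^2}n\log\frac2\eta\Big\}.$$
Then $\mathcal M(k,r,\eta)\ge c\Psi$. If $n\le d$ or $k\ge Cr\log 2n$, an unbiased compressor of cost at most $k$ has MSE at most $C\Psi$ on all these inputs.

The logarithm arises because a client does not know at which scale its vector departs from the others. Related penalties appear in distributed statistical estimation with unknown variance (Cai and Wei, 2022).

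**Theorem 3.** Let $\tau=d/k\in[1,n]$. Every additive compressor of cost at most $k$ has MSE at least $c\tau/n$ on some input with $a_1,\dots,a_n\in\{u,u/2\}$ and $\|u\|\le1$.

On these inputs, no additive compressor improves on independent quantization by more than a constant factor in the worst case. For $n\le d$, joint decoding improves on it by a factor of order $n/\tau$.

### 3.5 Consequences for $\mathsf{MARINA}$

Consider problems with $L_{(r)}\le\eta L$, where $\eta\in[0,1]$. Their normalized gradient differences satisfy $\mathrm{Var}_r\le\eta^2$. Suppose that an unbiased compressor has cost $k$ and worst-case MSE $\alpha$ on such inputs. As in Panferov et al. (2024), charge $32d$ bits for a full gradient. The standard analysis, recalled in Appendix C, bounds the expected number of bits per client by
$$\mathcal C=\frac{2L\Delta^0}{\varepsilon^2}\big(32dp+(1-p)k\big)\Big(1+\sqrt{\tfrac{1-p}{p}\,\alpha}\Big),\tag{1}$$
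apart from the initial round and the rounding of the iteration count.

**Corollary 1.** Let $1\le r\le\sqrt n$ and $n\le d$. The infimum of (1) over $p$ and all unbiased one-round compressors is
$$\Theta\bigg(\frac{dL\Delta^0}{\varepsilon^2}\Big(\frac{r^{1/3}}{n^{2/3}}+\sqrt{\frac{\eta^2\log(2/\eta)}{n}}\Big)\bigg).$$
Over additive compressors it is $\Omega\big(dL\Delta^0/(\varepsilon^2\sqrt n)\big)$, even for $r=1$ and $\eta=0$.

The upper bound is a convergence theorem. The lower bounds in this corollary concern the guarantee (1). They are not lower bounds on the iterates of $\mathsf{MARINA}$ or on other optimization methods.

### 3.6 Combination with Importance Sampling

The term $r\tau^2/n^2$ is due to clients who do not know that their direction is rare. The server can tell them after seeing the sketches.

**Theorem 4.** Let $1\le r\le n$ and $b\ge1$ be integers. Suppose that the server may send one number to each client between two uploads. Then there is an unbiased compressor that uses $\mathcal O(rb+rdb^2/n)$ expected bits per client on average and has MSE $\mathcal O\big((\mathrm{Var}_r+4^{-b})/r\big)$.

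**Corollary 2.** Let $1\le r\le n\le d$ and $L_{(r)}\le\eta L$. With this compressor, $\mathsf{MARINA}$ attains
$$\mathcal C=\mathcal O\bigg(\frac{dL\Delta^0}{\varepsilon^2}\Big(\frac{r\log^2(2n)}{n}+\frac{\eta\log(2n)}{\sqrt n}\Big)\bigg).$$

## 4 EXAMPLES

**Quadratic tasks.** To test CQ outside the zero-Hessian-variance regime, Panferov et al. (2024, Appendix D.3) use quadratics with Hessians $c_iT+\mu I$, where $T$ and $\mu$ are common to all clients. The Hessian variance grows with the spread of the $c_i$, but $L_{(2)}=0$ by Proposition 1. For $n\le d$, Corollaries 1 and 2 therefore apply with $r=2$ and $\eta=0$ at every noise level.

**Mixtures.** Suppose that each client's distribution is a mixture of $r$ common distributions, as under label shift with $r$ classes. The population losses are then linear combinations of $r$ common functions, so $L_{(r)}=0$, while $L_\pm$ can be of order $L$. Our compressors do not need to know the mixture proportions.

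## 5 CONCLUSIONS AND FUTURE WORK

The $1/n^2$ rate requires neither identical inputs nor correlated rounding. It holds for all inputs of bounded rank, provided that the server decodes jointly, and Theorem 2 gives its exact dependence on the rank and on the distance to the subspace.

Two questions remain open. Theorem 2 has no matching upper bound when both $n>d$ and $k<Cr\log 2n$, because the sketches may then exceed the budget. We also do not know the optimal bit complexity, over all algorithms, of problems with small $L_{(r)}$.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- T. T. Cai, H. Wei. Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. Annals of Statistics, 2022.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
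- M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
- E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.
- V. K. Goyal, M. Vetterli, N. T. Thao. Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms. IEEE Transactions on Information Theory, 1998.
- N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.
- D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.
- P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side information. AISTATS, 2021.
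- A. Panferov, Y. Demidovich, A. Rammal, P. Richtárik. Correlated quantization for faster nonconvex distributed optimization. arXiv:2401.05518, 2024.
- R. S. Srinivasa, K. Lee, M. Junge, J. Romberg. Decentralized sketching of low rank matrices. NeurIPS, 2019.
- A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.
- R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
- A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. Preprint, 2022.
- H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950, 2026.

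## A COMPRESSORS IN THE LOW-RANK REGIME

Let $X\in\mathbb R^{n\times d}$ have rows $a_i^\top$. For a subspace $E\subseteq\mathbb R^n$ with orthogonal projector $\Pi_E$, write
$$m=\dim E,\qquad \delta=\|(I-\Pi_E)X\|_F.$$

### A.1 Analysis of Packets

**Lemma 2.** A $(q,\ell)$-packet of a vector $a$ in the unit ball has expected length $\mathcal O(qd(\ell+1))$. For every fixed guess $v$, its decoding $\hat a$ satisfies $\mathbb E\hat a=a$ and
$$\mathbb E\|\hat a-a\|^2\le\Big(\frac1q-1\Big)\|a-v\|^2+\frac{4^{-\ell}}{4q}.$$

*Proof.* Put $h=2^{-\ell}/\sqrt d$. The Elias code spends $\mathcal O(\log(2+|z|))$ bits on an integer $z$. The expected length is therefore $\mathcal O\big(q\sum_j\log(3+|a_j|/h)\big)$. Since $\frac1d\sum_j|a_j|/h\le2^\ell$, concavity gives the first claim.

Each decoded coordinate has mean $a_j$ and variance $q^{-1}\mathbb E(\tilde a_j-v_j)^2-(a_j-v_j)^2$. Use $\mathbb E(\tilde a_j-v_j)^2\le(a_j-v_j)^2+h^2/4$ and sum over $j$. ∎

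### A.2 Analysis of the Smoother

*Proof of Lemma 1.* The case $E=\{0\}$ is immediate. Otherwise we use the contraction argument of Cohen and Peng (2015). Let the columns of $Y$ be a basis of $E$, and let $y_i^\top$ be the rows of $Y$. Define
$$F_i(\lambda)=\max\Big\{\rho,\big(y_i^\top(Y^\top\Lambda^{-1}Y)^{-1}y_i\big)^{1/2}\Big\}=\max\big\{\rho,\sqrt{\lambda_iP_{ii}}\big\}.$$
The second expression shows that $F$ maps $[\rho,1]^n$ into itself. The first shows that, for $t\ge1$, the coordinatewise inequality $\lambda'\le t\lambda$ implies $F(\lambda')\le\sqrt t\,F(\lambda)$.

Hence $F$ is a $\frac12$-contraction in the complete metric $\max_i|\log(\lambda_i/\lambda_i')|$ and has a unique fixed point. The equation $F_i(\lambda)=\lambda_i$ is equivalent to $\lambda_i=\max\{\rho,P_{ii}\}$. The last claim follows from $\operatorname{tr}P=m$. ∎

**Lemma 3.** Suppose that the errors $\xi_i=\hat a_i-a_i$ satisfy $\mathbb E\langle\xi_i,\xi_h\rangle=0$ for $i\ne h$. Let $\lambda$ and $H$ belong to a fixed pair $(E,\rho)$, and put $v_i=\sum_hH_{ih}\hat a_h$. Then
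$$\sum_i\frac{\mathbb E\|v_i-a_i\|^2}{\lambda_i}\le\sum_i\mathbb E\|\xi_i\|^2+\frac{\delta^2}\rho.$$

*Proof.* Let $\Xi$ have rows $\xi_i^\top$. The left side is the expected squared Frobenius norm of
$$\Lambda^{-1/2}\big(H(X+\Xi)-X\big)=P\Lambda^{-1/2}\Xi-(I-P)\Lambda^{-1/2}X.$$
The two terms are orthogonal. The first has expected squared norm $\sum_i(P_{ii}/\lambda_i)\mathbb E\|\xi_i\|^2$, and $P_{ii}\le\lambda_i$. Since $(I-P)\Lambda^{-1/2}\Pi_E=0$, the second has squared norm at most $\|\Lambda^{-1/2}(I-\Pi_E)X\|_F^2\le\delta^2/\rho$. ∎

### A.3 Analysis of the Sketch

We adapt the range-finder analysis of Halko et al. (2011). Their Proposition 10.4 implies that a standard Gaussian $h\times2h$ matrix $G$ with $h\ge4$ satisfies
$$\Pr\Big(\|G^\dagger\|\ge\frac{e\sqrt{2h}}{h+1}\,t\Big)\le t^{-h}\qquad(t\ge1).$$
Take $h=s/2=r_0+3$ and integrate the tail. Deleting rows cannot increase $\|G^\dagger\|$, so a standard Gaussian $r\times s$ matrix with $1\le r\le r_0$ satisfies
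$$s\,\mathbb E\|G^\dagger\|^2\le8e^2.\tag{2}$$

**Lemma 4.** Let $\theta\ge0$, and let $E$ be spanned by the left singular vectors of $Z$ with squared singular value greater than $s\theta$. For every $0\le r\le r_0$,
$$\mathbb E[\theta m+\delta^2]\le C\big(\theta r+n\mathrm{Var}_r+n4^{-b}\big).$$

*Proof.* We may assume $r\le d$. Let $U\in\mathbb R^{d\times r}$ have orthonormal columns spanning an optimal subspace in Definition 2. Put $W=X(I-UU^\top)$, so that $\|W\|_F^2=n\mathrm{Var}_r$. The matrix $G=U^\top\Omega$ is standard Gaussian and independent of $W\Omega$.

Write $Z=XUG+K$, where $K$ is $W\Omega$ plus the rounding errors. Then
$$\|K\|_F^2\le s\kappa,\qquad\text{where }\ \kappa=\frac2s\|W\Omega\|_F^2+2n4^{-b}.$$
The variable $\kappa$ is independent of $G$, and $\mathbb E\kappa=2n(\mathrm{Var}_r+4^{-b})$.

By the Eckart–Young theorem, $\Pi_E$ minimizes $\theta\operatorname{rank}\Pi+\frac1s\|(I-\Pi)Z\|_F^2$ over orthogonal projectors $\Pi$. Comparing with the projector onto the column space of $XU$ gives
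$$\theta m+\frac1s\|(I-\Pi_E)Z\|_F^2\le\theta r+\kappa.\tag{3}$$
This bounds $\mathbb E[\theta m]$.

If $r=0$, then $\delta\le\|W\|_F$ and we are done. Otherwise $GG^\dagger=I$ almost surely, so $X=(Z-K)G^\dagger U^\top+W$. By (3),
$$\delta\le2\sqrt{s(\theta r+\kappa)}\,\|G^\dagger\|+\|W\|_F.$$
Square this inequality and take expectations, using (2) and the independence of $\kappa$ and $G$. ∎

### A.4 Proof of Theorem 1

*Cost.* Each entry of $\Omega^\top a_i$ has expected absolute value at most $1$, so the Elias-coded sketch has expected length $\mathcal O(r_0b)$. By Lemma 2, the packets of stage $j$ have total expected length at most
$$\frac{Cd}{\omega_j}\Big(\frac{b+1}b+\sum_{\ell\ge0}(\ell+1)2^{-\ell}\Big)=\mathcal O(d/\omega_j).$$
The sum over $j$ is $\mathcal O(d/\tau)$.

*Unbiasedness.* Condition on $\Omega$. This fixes $E$, all weights, and the choice of packet at each stage. The guesses at stage $j$ depend only on packets of stages with larger index. Given those packets, the new errors $\hat a_i-a_i$ are independent and centered by Lemma 2. Hence after every stage the errors are centered and pairwise uncorrelated. In particular, $\mathcal S$ is unbiased.

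*One stage.* Still conditionally on $\Omega$, let $V_j=\sum_i\mathbb E\|\hat a_i-a_i\|^2$ after stage $j$. Lemma 2 gives $V_b\le\frac54n\omega_b$. For $j<b$, write $\omega=\omega_j$ and apply Lemma 2 in each case of step 5.

(a) Here $1/q=b\omega=1/(8\lambda_i)$, so
$$\mathbb E\|\hat a_i-a_i\|^2\le\frac{\mathbb E\|v_i-a_i\|^2}{8\lambda_i}+b\omega4^{-b}.$$

(b) The chosen level satisfies $1\le2^\ell\le1/(8\omega\lambda_i)<b$, so the packet exists. Also $1/q=2^\ell\omega\le1/(8\lambda_i)$ and $2^{-\ell}<16\omega\lambda_i$. Therefore
$$\mathbb E\|\hat a_i-a_i\|^2\le\frac{\mathbb E\|v_i-a_i\|^2}{8\lambda_i}+4\omega^2\lambda_i.$$

(c) Here $8\omega\lambda_i>1$, so $\mathbb E\|\hat a_i-a_i\|^2\le\frac54\omega\le10\omega^2\lambda_i$.

By Lemma 1, the weights in cases (b) and (c) sum to at most $m$. Summing over clients and applying Lemma 3 with $1/\rho=8b\omega_j$ gives
$$V_j\le\frac18V_{j+1}+b\omega_j\big(\delta^2+n4^{-b}\big)+10\omega_j^2m.$$

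*All stages.* The contraction by $1/8$ outweighs the growth of $\omega_j^2=4^j\tau^2$. Unrolling the recursion,
$$V_0\le\frac54n\tau4^{-b}+\frac43\tau b\big(\delta^2+n4^{-b}\big)+20\tau^2m\le20\tau b\Big(\frac\tau bm+\delta^2+n4^{-b}\Big).$$
The final errors are uncorrelated, so the MSE equals $\mathbb EV_0/n^2$. Lemma 4 with $\theta=\tau/b$ completes the proof. ∎

### A.5 Proof of the Upper Bound in Theorem 2

Choose $C_0\ge1$ so that Algorithm 1 with parameter $\tau'$ costs at most $C_0(d/\tau'+r_0b)$, and a $(1/\tau',0)$-packet costs at most $C_0d/\tau'$. Put $\tau'=2C_0\tau$ and $x=r\tau/n$.

Sending one such packet per client and decoding with guess $0$ gives MSE $\mathcal O(\tau/n)$. This suffices if $x\ge x_0$, where $x_0\in(0,1)$ is a small universal constant chosen below.

For $x<x_0$, use the better of this scheme and Algorithm 1 with parameters
$$\tau',\qquad r_0=r,\qquad b=\lceil\log(2/y)\rceil,\qquad\text{where }y=\max\{\eta,x\}.$$
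The packets cost at most $k/2$. We have $b\le2\log(2/x)\le2\log2n$, so the sketch costs at most $k/2$ whenever $k\ge4C_0r\log2n$. If instead $n\le d$, then $r\le xk$. The sketch then costs at most $2C_0kx\log(2/x)$, which is at most $k/2$ when $x_0$ is small enough.

Finally,
$$b(\eta^2+4^{-b})\le4y^2\log(2/y)\le4\eta^2\log(2/\eta)+8x.$$
Since $\tau x/n=r\tau^2/n^2$, Theorem 1 gives the claimed error. ∎

### A.6 Proof of Theorem 4

The clients first send the sketches with $r_0=r$. The server lets $E$ be the column space of $Z$, so $m\le2r+6\le8r$. It computes the weights and smoother of $(E,\rho)$ with $\rho=r/n$, and sends $q_i=\min\{1,8\lambda_i\}$ to client $i$. The client replies with $b+1$ independent $(q_i,b)$-packets. Lemma 1 gives $\sum_iq_i\le8(m+n\rho)\le72r$, and the cost bound follows from Lemma 2.

The server decodes the first packets with guess $0$. It then repeats the following step $b$ times: apply the smoother, and decode fresh packets with the resulting guesses. It outputs the average of the last estimates.

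Condition on $\Omega$. As in Section A.4, the errors after each step are centered and uncorrelated. Since $q_i\ge\rho$, their total variance $V$ starts at no more than $5n/(4\rho)$. Since $1/q_i-1\le1/(8\lambda_i)$, Lemmas 2 and 3 give
$$V_{\rm new}\le\frac18\Big(V+\frac{\delta^2}\rho\Big)+\frac{n4^{-b}}{4\rho}.$$
After $b$ steps, $V\le C(\delta^2+n4^{-b})/\rho$. Take expectations, apply Lemma 4 with $\theta=0$, and divide by $n^2$. ∎

## B LOWER BOUNDS

We use three standard facts. Information is measured in bits, and random inputs are independent of $\zeta$.

**(F1)** For every input distribution, $H(M_i\mid\zeta)\le k_i$. This is the source coding bound for prefix-free codes.

**(F2)** Let $u$ be uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, so that $\|u\|\le1$ and $\mathbb E\|u\|^2=1/3$. Every estimator of $u$ from an observation $M$ has MSE $D\ge\frac15\,4^{-I(u;M)/d}$. Indeed, the differential entropies satisfy $h(u)=d\log(2/\sqrt d)$ and $h(u\mid M)\le\frac d2\log(2\pi eD/d)$, and $2/(\pi e)>1/5$.

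**(F3)** If $v$ has independent centered coordinates in $[-1,1]$, then $\mathbb E\|\mathbb E[v\mid M]\|^2\le\frac32I(v;M)$. Indeed, Pinsker's inequality gives $\mathbb E(\mathbb E[v_j\mid M])^2\le2\ln2\cdot I(v_j;M)$, and independence gives $\sum_jI(v_j;M)\le I(v;M)$.

### B.1 Proof of the Lower Bound in Theorem 2

Fix a compressor of cost at most $k$. Let $\alpha$ be its worst-case MSE on inputs with $\mathrm{Var}_r\le\eta^2$.

**Step 1: rare directions.** At least $\lceil n/2\rceil$ clients have $k_i\le2k$. Put $t=\lceil\tau/2\rceil$, so that $t\le\min\{\tau,\lceil n/2\rceil\}$. From these clients form $N\ge n/(4t)$ disjoint groups of size $t$.

Draw $u_1,\dots,u_N$ independently from the cube in (F2). Every client in group $g$ receives $\beta_gu_g$, where $\beta_g=1$ for $g\le r$ and $\beta_g=\eta$ otherwise. All other clients receive $0$. Every such input has $\mathrm{Var}_r\le\eta^2$.

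By (F1), the messages of group $g$ carry at most $2kt\le2d$ bits about $u_g$. By (F2), every estimator of $u_g$ has MSE at least $1/80$. Given the seed and all messages, the $u_g$ remain independent, so their posterior variances add. Therefore
$$\alpha\ge\frac{t^2}{80n^2}\sum_g\beta_g^2\ge\frac1{640}\max\Big\{\min\Big\{\frac\tau n,\frac{r\tau^2}{n^2}\Big\},\ \frac{\tau\eta^2}n\Big\}.\tag{4}$$

It remains to prove $\alpha\ge c\tau\eta^2\log(2/\eta)/n$ for $\eta>0$. Put $J=\lfloor\log(1/\eta)\rfloor$, so that $\log(2/\eta)\le J+2$. If $J<24$, then (4) suffices. It also suffices if $nJ\eta^2<\tau$, because then $\tau J\eta^2/n<\tau^2/n^2$. We therefore assume $J\ge24$ and $nJ\eta^2\ge\tau$.

**Step 2: a poorly described scale.** Let $\sigma_1,\dots,\sigma_J$ be independent and uniform on $\{-1,1\}^d$. We call them the digits of
$$z=d^{-1/2}\sum_{\ell=1}^J2^{-\ell}\sigma_\ell,$$
which lies in the unit ball. Define
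$$I_{i\ell}=I\big(\sigma_\ell;M_i(z,\zeta)\mid\sigma_1,\dots,\sigma_{\ell-1},\zeta\big).$$
The chain rule and (F1) give $\sum_\ell I_{i\ell}\le k_i$. Hence some $\ell\in(J/2,J]$ has $\frac1n\sum_iI_{i\ell}\le2k/J$. Fix this $\ell$. At least $n/2$ clients satisfy $I_{i\ell}\le4k/J$.

**Step 3: the hard input.** Now put
$$t=\Big\lfloor\frac{\tau J}{24}\Big\rfloor\ge\frac{\tau J}{48},\qquad N=\Big\lfloor\frac{n\eta^24^\ell}{4t}\Big\rfloor.$$
The expression inside the second floor is at least $6\cdot2^J/J^2\ge1$, so $N\ge n\eta^24^\ell/(8t)$. Since $\eta\le2^{-\ell}$, we also have $Nt\le n/4$. We can thus form $N$ disjoint groups of size $t$ from the clients found in Step 2.

Draw common digits $\sigma_1,\dots,\sigma_{\ell-1}$, and let $z_0=d^{-1/2}\sum_{j<\ell}2^{-j}\sigma_j$. Clients outside the groups receive $z_0$. A client in group $g$ receives the vector whose digits are:

- the common digits in positions $1,\dots,\ell-1$;
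- a uniform digit $v_g$, shared by its group, in position $\ell$;
- its own independent uniform digits in positions $\ell+1,\dots,J$.

The $v_g$ are independent. Each grouped input has the same law as $z$ and lies within $2^{1-\ell}$ of $z_0$. Hence
$$\mathrm{Var}_r\le\mathrm{Var}_1\le Nt\,4^{1-\ell}/n\le\eta^2.$$

**Step 4: the error.** Reveal the common digits to the server, and condition on them and on $\zeta$. The messages of group $g$ are independent given $v_g$. Their information about $v_g$ is therefore at most the sum of the $I_{i\ell}$ over the group, which is at most $4kt/J\le d/6$. By (F3), every estimator of $v_g$ has MSE at least $3d/4$.

The inputs of group $g$ sum to $tz_0+t2^{-\ell}d^{-1/2}v_g+\xi_g$, where $\mathbb E\|\xi_g\|^2\le t4^{-\ell}/3$. By the triangle inequality in $L^2$, every estimator of this sum has root-mean-square error at least
$$2^{-\ell}\Big(\frac{\sqrt3}2t-\sqrt{t/3}\Big)\ge\frac{t2^{-\ell}}4.$$
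The groups remain independent given everything the server knows, so
$$\alpha\ge\frac{Nt^24^{-\ell}}{16n^2}\ge\frac{t\eta^2}{128n}\ge\frac{\tau J\eta^2}{6144\,n}.$$
Together with (4), this gives $\alpha\ge c\Psi$. ∎

### B.2 Proof of Theorem 3

Let $\alpha$ be the supremum of the MSE over the stated inputs. Since $\tau\le n$, we may assume $\alpha\le1/192$. Draw $u$ from the cube in (F2). Using the same seed for both evaluations of $\mathcal Q_i$, define
$$D_i=2\big(\mathcal Q_i(u)-\mathcal Q_i(u/2)\big),\qquad B=\frac1n\sum_i\mathbb E\|D_i-u\|^2.$$

First let each client independently receive $u$ or $u/2$ with equal probability. Given $u$ and $\zeta$, the errors $\mathcal Q_i(a_i)-a_i$ are independent and have variances $\|D_i-u\|^2/16$. Additivity gives
$$\alpha\ge\frac B{16n}.\tag{5}$$

It remains to show $B\ge c\tau$. The vector $D_i$ is a function of $O_i=(M_i(u,\zeta),M_i(u/2,\zeta),\zeta)$, and $I(u;O_i)\le2k_i$ by (F1). By (F2) and convexity, $B\ge\frac15\,4^{-2k/d}\ge1/80$.

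Next consider the two homogeneous inputs. For $\bar D=\frac1n\sum_iD_i$,
$$\bar D-u=2\big(\mathcal S(u,\dots,u)-u\big)-2\big(\mathcal S(u/2,\dots,u/2)-u/2\big).$$
Thus $\mathbb E\|\bar D-u\|^2\le16\alpha$, and so $\mathbb E\langle\bar D,u\rangle\ge\frac13-4\sqrt{\alpha/3}\ge\frac16$.

On the other hand, $\mathbb E\langle D_i,u\rangle=\mathbb E\langle D_i,\mathbb E[u\mid O_i]\rangle$, and (F3) gives $\mathbb E\|\mathbb E[u\mid O_i]\|^2\le3k_i/d$. By the Cauchy–Schwarz inequality and $B\ge1/80$,
$$\frac1{36}\le\frac3\tau\cdot\frac1n\sum_i\mathbb E\|D_i\|^2\le\frac3\tau\Big(2B+\frac23\Big)\le\frac{168B}\tau.$$
Hence $B\ge\tau/6048$, and (5) proves the theorem. ∎

## C COMPLEXITY ANALYSIS

### C.1 Derivation of (1)

This is the argument of Gorbunov et al. (2021). Put $e^t=g^t-\nabla f(x^t)$. Smoothness and unbiasedness give
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\gamma2\|e^t\|^2,$$
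$$\mathbb E\|e^{t+1}\|^2\le(1-p)\,\mathbb E\big[\|e^t\|^2+\alpha L^2\|x^{t+1}-x^t\|^2\big].$$
Choose $1/\gamma=L\big(1+\sqrt{\alpha(1-p)/p}\big)$, so that $\gamma L+\gamma^2L^2\alpha(1-p)/p\le1$. The potential $\Phi^t=f(x^t)-\inf f+\frac\gamma{2p}\|e^t\|^2$ then satisfies
$$\mathbb E\Phi^{t+1}\le\mathbb E\Phi^t-\frac\gamma2\,\mathbb E\|\nabla f(x^t)\|^2.$$
A uniformly chosen iterate among the first $T$ therefore has $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta^0/(\gamma T)$. Multiplying $T=2\Delta^0/(\gamma\varepsilon^2)$ by the expected cost of a round gives (1).

### C.2 Proof of Corollary 1

Write $\mathcal C=(2dL\Delta^0/\varepsilon^2)\,\Gamma$, and put
$$\tau=\frac dk,\qquad\tau_*=\Big(\frac{n^2}r\Big)^{1/3},\qquad\beta=\sqrt{\frac{\eta^2\log(2/\eta)}n}.$$
Then $1\le\tau_*\le n$, $\ \sqrt{r\tau_*}/n=1/\tau_*\le n^{-1/2}$, and $\beta=\mathcal O(n^{-1/2})$.

*Upper bound.* Use the compressor of Theorem 2 with budget $d/\tau_*$, and take $p=1/\tau_*$. Then
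$$\Gamma=\mathcal O\big(1/\tau_*+\sqrt{\alpha/\tau_*}\big)=\mathcal O(1/\tau_*+\beta).$$

*Lower bound.* If $p\ge1/2$ or $\tau<1$, then $\Gamma\ge1$. Otherwise, the inequality of arithmetic and geometric means gives
$$\Gamma\ge\frac1{2\tau}+\sqrt{\frac\alpha\tau}.\tag{6}$$
For $1\le\tau\le n$, Theorem 2 yields
$$\Gamma\ge c\Big(\frac1\tau+\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt{r\tau}}n+\beta\Big\}\Big).$$
Considering $\tau\le\tau_*$ and $\tau>\tau_*$ separately shows that this is $\Omega(1/\tau_*+\beta)$. For additive compressors, Theorem 3 and (6) give $\Gamma=\Omega(n^{-1/2})$.

Finally let $\tau>n$. Theorem 2 with budget $d/n$ gives $\alpha\ge c$. Give every client the same vector $u$ from the cube in (F2). Unbiasedness gives $\mathbb E\langle\mathcal S,u\rangle=1/3$ and $\mathbb E\|\mathcal S\|^2\le\alpha+1/3$. By (F1), (F3) and the Cauchy–Schwarz inequality,
$$\frac19\le\Big(\alpha+\frac13\Big)\frac{3n}{2\tau}.$$
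Since $\alpha\ge c$, it follows that $\alpha=\Omega(\tau/n)$. Then (6) gives $\Gamma=\Omega(n^{-1/2})$, which implies both lower bounds. ∎

### C.3 Proof of Corollary 2

Take $b=\lceil\log2n\rceil$ in Theorem 4. Since $n\le d$, we have $k=\mathcal O(rdb^2/n)$ and $\alpha=\mathcal O((\eta^2+n^{-2})/r)$. If $rb^2>n$, take $p=1$, which gives $\Gamma=32\le32rb^2/n$. Otherwise take $p=rb^2/n$. Then
$$\Gamma=\mathcal O(p+\sqrt{p\alpha})=\mathcal O\Big(\frac{rb^2}n+\frac{b\eta}{\sqrt n}\Big).\qquad∎$$

## D AUXILIARY FACTS

### D.1 Proof of Proposition 1

For positive weights summing to one, expanding the squares gives
$$\sum_i\frac{\|a_i\|^2}{n^2w_i}-\|\bar a\|^2=\sum_i\frac{\|a_i-nw_i\bar a\|^2}{n^2w_i}\ge\frac{\mathrm{Var}_1}{n\max_iw_i}.$$
The inequality holds because every $nw_i\bar a$ lies in the span of $\bar a$. Applied to gradient differences, this proves the weighted bound. The choice $w_i=1/n$ gives $L_{(1)}\le L_\pm$.

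If $f_i-\sum_{j\le r}c_{ij}\varphi_j$ is affine for each $i$, then every $\nabla f_i(x)-\nabla f_i(y)$ lies in the span of the $r$ vectors $\nabla\varphi_j(x)-\nabla\varphi_j(y)$. Hence $L_{(r)}=0$. ∎
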